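# Real-Time Uniform-Price Mechanisms for a Large Population: Competition Below Horizon $N^2$, Collusion Above $N^2\log N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator sells a capacity-constrained resource to $N$ agents over $K$ periods, collecting bids and announcing one price in each period. We determine, up to a logarithmic factor, the longest horizon over which such a market can be kept competitive. For $K=o(N^2)$, we construct a randomized mechanism under which price taking is nearly optimal against arbitrary adaptive opponents. If the price cap covers the value of lost load, all of its equilibria are nearly efficient. This holds for static agents with arbitrary information, and for nonlinear, nonconvex dynamic agents whose information consists of a common process and independent private processes. Our main results are two converses. They cover every uniform-price mechanism with finite message sets and a fine price grid that follows the bids and approximately clears the market after every history, whatever its randomization or hidden memory. First, our tradeoff between unused capacity and $\epsilon$-dominance for static agents is optimal up to a doubly logarithmic factor. Second, when $N$ is large and $K\gg N^2\log N$, there is one economy in which every such mechanism has an $o(1)$-equilibrium that loses a constant fraction of the welfare.

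## I. Introduction

The usual case for uniform pricing is that one agent in a large population has little to gain by moving the price [2], [3]. Li, Zhang, Lian and Kalsi [1] developed this argument for dynamic agents who share a peak resource constraint, a setting where the discriminatory payments of pivot mechanisms [4] are often unacceptable. They derived $\epsilon$-dominance from a bound on price impact, and examined that bound for linear quadratic agents. They also conjectured that agents in large populations behave like price takers more generally. In their model, each agent bids once for the whole horizon. Real-time markets clear in every period, so even a tiny price change can be observed and answered by the other agents.

Two branches of work bear on this difficulty. The first studies repeated games with many players. Green [5] and Sabourian [6] showed that size alone does not give price taking, but that size together with noisy observation can. Pai, Roth and Ullman [7] quantified this through differential privacy, with an error linear in the effective horizon. Sugaya and Wolitzky obtained square-root bounds in terms of monitoring precision [8]. They also proved bounds in terms of channel capacity, with a near converse under an identification condition [9]. In these results the monitoring structure is given.

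The second branch designs the noise and obtains approximate truthfulness from privacy [10], [11], [12]. Huang and Zhu [13] showed that jointly private allocation of $K$ resources needs supply of order $\sqrt K$. That lower bound concerns privacy. It leaves open whether good incentives can be obtained more cheaply by other means.

In this paper the coordinator chooses the clearing rule, and hence the monitoring structure, in order to prevent manipulation. This raises two challenges. First, the noise must never cause a violation of the peak constraint. Second, an impossibility result cannot assume that deviations are statistically identifiable. The coordinator may secretly ignore some agents, remember past bids, or offer to conceal an agent who leaves a cartel.

Our key contribution is to show that no such device moves the threshold far beyond $K=N^2$. We consider mechanisms with finite message sets that follow the bids up to a price tick $\delta$, respect the capacity, and leave at most $L$ units unsold at a positive price. Incentive errors are measured per period.

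1. We give a mechanism in which one agent changes the law of the entire price path by $O(\sqrt K\log\log(N/\delta)/L)$, for $L$ above a doubly logarithmic minimum. Price taking is then nearly optimal for dynamic agents, and truthful bidding is nearly dominant for static agents. When $K=o(N^2)$, every equilibrium is nearly efficient, under a price-cap assumption and, for dynamic agents, an independence assumption (Propositions 1–3).
2. Suppose the capacity lies between $4L$ and $N-4L$. Then in every mechanism, $\epsilon$-dominant strategies for all static agents require $\epsilon+\delta=\Omega(\min\{1,\sqrt K/L\})$ (Proposition 5).
3. Suppose the capacity is $N/2$, $N$ is large, and $K\gg N^2\log N$. Then every mechanism with $L<N/4$ and $\delta\le1/500$ has an $o(1)$-equilibrium with welfare loss $\Omega(NK)$ in one fixed economy (Proposition 6).

The converses use the correlation scores of fingerprinting codes [14], which also underlie the $N^2$ barrier in adaptive data analysis [15], [16]. The main new step turns these scores into an equilibrium of an arbitrary mechanism. A price that tracks scarcity must be correlated with individual needs, and over a long horizon a cartel can measure and forbid this correlation.

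Section II formulates the problem. Section III gives the mechanism and its properties. Section IV proves the converses, and Section V concludes.

## II. Problem Formulation

This section describes the agents, the admissible mechanisms, and the solution concepts.

### A. Individual Utility Maximization

Prices and quantities lie on the grid $\mathcal G=\{0,\delta,\dots,1\}$, where $M=1/\delta$ is a multiple of $4$. At the start of period $k$, agent $i$ privately observes $\theta_k^i$. The array $\theta$ is exogenous, and its distribution need not be known to the coordinator. The agent receives $a_k^i\in\mathcal G$, and his state evolves as
$$x_{k+1}^i=f_i(x_k^i,a_k^i;\theta_k^i),$$
with $x_1^i$ determined by $\theta_1^i$. His valuation and expected utility are
$$J^i(a^i)=\sum_{k=1}^K V_k^i(x_k^i,a_k^i;\theta_k^i),\qquad U^i=\mathbb E\Big[J^i(a^i)-\sum_{k=1}^Kp_ka_k^i\Big],$$
where $V_k^i\in[0,1]$. The agent is *static* if $V_k^i$ does not depend on the state. All functions are measurable, and we assume the following throughout.

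**Assumption 1.** If $\tilde a^i$ is obtained from $a^i$ by replacing some entries with zero, then $J^i(\tilde a^i)\ge J^i(a^i)-\sum_k(a_k^i-\tilde a_k^i)$.

**Remark 1.** The assumption says that the price cap, normalized to $1$, covers the value of lost load. No convexity or continuity is required, so on/off loads are included.

### B. The Mechanism Design Problem

A *bid* is a nonincreasing demand curve $b:\mathcal G\to\mathcal G$ with $b(1)=0$. We set $b(-\delta)=b(0)$. The *flat bid* $q$ is $b(p)=q\,\mathbf 1[p<1]$. The capacity in period $k$ is $D_k\ge0$.

**Definition 1.** A *uniform-price mechanism with slack $L$* collects bids $b_k^i$ in each period, announces a public price $p_k\in\mathcal G$, and assigns allocations $a_k^i\in\mathcal G$. After every history, with probability one:

- **(M1)** $b_k^i(p_k)\le a_k^i\le b_k^i(p_k-\delta)$ for all $i$;
- **(M2)** $\sum_i a_k^i\le D_k$;
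- **(M3)** $\sum_i a_k^i\ge D_k-L$ whenever $p_k>0$.

The mechanism may randomize, treat agents differently, and keep hidden memory. Agents may attach messages to their bids, and the mechanism may attach public or private messages to the outcome. All message sets are finite. The mechanism learns about $\theta$ only from bids and messages.

Conditions (M1)–(M3) relax the price response, peak constraint and complementary slackness conditions that the mechanism of [1] is designed to meet at every report. Whenever we prescribe a bid below, the attached message is a fixed default.

A strategy chooses bids and messages from everything the agent has observed, possibly at random.

**Definition 2.** A strategy is *$\epsilon$-dominant* if, against all strategies of the other agents, no alternative raises expected utility by more than $\epsilon K$. A strategy profile is an *$\eta$-equilibrium* if no agent can gain more than $\eta K$ by deviating from it.

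When $\theta$ takes finitely many values, the game is finite and exact equilibria exist.

**Definition 3.** Let $W^*$ be the supremum of $\mathbb E\sum_iJ^i$ over policies that choose $a_k\in\mathcal G^N$ subject to (M2), using all agents' information up to period $k$. The *welfare loss* of a strategy profile is $W^*-\mathbb E\sum_iJ^i$.

The design problem is to make the incentive error small and the welfare loss $o(NK)$ at every equilibrium.

## III. The Uniform-Price Mechanism

We first construct a randomized clearing rule. We then bound the influence of one agent on the whole price path, and deduce the incentive and welfare guarantees.

### A. The Proposed Mechanism

Split the agents into $H=\lceil N/\lfloor L/3\rfloor\rceil$ groups of size at most $L/3$. Let
$$\bar s=MH,\qquad \nu=1+\lceil\log_2\bar s\rceil,\qquad r=\lceil\log_4\nu\rceil .$$
We assume $L\ge24r$ throughout this section.

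In each period, the mechanism publishes a signal $s\in\{0,\dots,\bar s\}$. Write $s=mH+j$ with $0\le j<H$. Agents in groups $1,\dots,j$ receive $b^i((m+1)\delta)$, the others receive $b^i(m\delta)$, and the price is $\delta\lceil s/H\rceil$. The resulting total load $Z(s)$ satisfies
$$0\le Z(s)-Z(s+1)\le L/3,\qquad Z(\bar s)=0.\tag{1}$$

Write $D=D_k$, and let $[\cdot]_0^1$ denote truncation to $[0,1]$. To *test* a signal $s$ with load $z=Z(s)$, set
$$\psi=\begin{cases}\big[\,3(D-z)/L\,\big]_0^1,&s=0,\\[2pt] \big[\,3\min\{D-z,\;z-D+L\}/L\,\big]_0^1,&s>0,\end{cases}\qquad \varphi=\frac\pi2\,\psi^r .$$
The test returns *stop* with probability $g=\sin^2\varphi$. Otherwise it returns *up* if $z>D-L/2$, and *down* if not.

**Definition 4.** The mechanism $\Gamma_L$ publishes $\bar s$ if $D\le L$. Otherwise it tests $0$ and then bisects the interval $[0,\bar s]$. The midpoint, rounded down, is tested. It becomes the lower endpoint after *up* and the upper endpoint after *down*. The first signal whose test returns *stop* is published.

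**Remark 2.** A test reveals little unless it is likely to stop the search. Charging information leakage to stopping events is in the spirit of target charging [20].

### B. Properties of the Proposed Mechanism

**Proposition 1.** *The mechanism $\Gamma_L$ satisfies (M1)–(M3) and uses at most $\nu$ tests per period. Fix $\theta$ and pure strategies for all agents except $i$. Under any two pure strategies of agent $i$, the laws of the signal path $(s_1,\dots,s_K)$ differ in total variation by at most*
$$\Delta=\frac{17\,r\sqrt K}{L}.$$

*Proof.* Condition (M1) holds by construction, and the case $D\le L$ is immediate. Let $D>L$. A test can return *up* only if $z>D-L/3$, and *down* only if $z<D-2L/3$. The test at $0$ never returns *down*, and $Z(\bar s)<D-2L/3$. Hence the loads at the two endpoints always differ by more than $L/3$. By (1), the endpoints are never adjacent, so the search stops within $\nu$ tests. Stopping requires $\psi>0$, which gives (M2) and (M3).

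The outcomes of all tests over all periods form a path in a finite tree. Let $P$ and $Q$ be its laws under the two strategies. At a node $v$ reached under both laws, the other agents have seen the same history and submit the same bids. The two tested loads therefore differ by at most $1$, and $|\psi-\psi'|\le3/L$.

The Hellinger affinity of the two outcome distributions at $v$ is $\cos(\varphi-\varphi')$. This also holds when the loads lie on opposite sides of $D-L/2$, because both tests then stop surely. Suppose without loss of generality that $\psi\ge\psi'$. Then
$$h_v:=1-\cos(\varphi-\varphi')\le\frac{9\pi^2r^2}{8L^2}\,\psi^{2r-2}.$$
If $\psi\le1/2$, then $\psi^{2r-2}\le4/\nu$. If $\psi>1/2$, then $\psi'\ge(1-6/L)\psi$ and $(1-6/L)^{2r}\ge1/2$, so $\psi^{2r-2}\le8\psi'^{\,2r}\le8g'$. In both cases,
$$h_v\le\frac{9\pi^2r^2}{2L^2}\Big(2\min\{g_v,g_v'\}+\frac1\nu\Big).\tag{2}$$

Let $A=\sum_{\text{leaves}}\sqrt{PQ}$. Telescoping along the tree gives
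$$1-A=\sum_v\sqrt{P(v)Q(v)}\;h_v,$$
where $P(v)$ and $Q(v)$ are the probabilities of reaching $v$. Every path contains at most $K$ stops and $\nu K$ tests. Thus $\sum_vP(v)g_v\le K$ and $\sum_vP(v)\le\nu K$, and likewise for $Q$. Using (2) and $\sqrt{PQ}\le(P+Q)/2$, we obtain $1-A\le27\pi^2r^2K/(2L^2)$. The total variation distance is at most $\sqrt{2(1-A)}\le\Delta$. ∎

By conditioning, the same bound holds for the joint law of $\theta$, the agents' private random draws, and the signal path.

Now fix the strategies of the other agents. In the *price-taking problem* of agent $i$, the mechanism processes the zero bid in place of his. He observes the signals, is served from his own bid at each signal, and pays the announced price. His decisions in this problem have no effect on prices.

A static agent bids *truthfully* if $b_k^i(p)$ attains
$$u_k^i(p)=\max_{a\in\mathcal G}\{V_k^i(a;\theta_k^i)-pa\}\in[0,1].$$
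Any selection of maximizers is nonincreasing in $p$, and Assumption 1 permits $b_k^i(1)=0$.

**Proposition 2.** *Under $\Gamma_L$, against arbitrary strategies of the others, any solution of an agent's price-taking problem is within $4\Delta K$ of a best response. For a static agent, truthful bidding is $(\Delta+\delta)$-dominant.*

*Proof.* Fix a strategy, $\theta$, and the private draws. Realized utility is the same function of the signal path in the market and in the price-taking problem, and it lies in $[-K,K]$. By Proposition 1, the two expected utilities differ by at most $2\Delta K$. Applying this to the price-taking solution and to any alternative proves the first claim.

A static agent earns at most $\sum_ku_k^i(p_k)$ under any strategy. When truthful, he receives $b_k^i(p_k)$ or $b_k^i(p_k-\delta)$, and so earns at least $\sum_ku_k^i(p_k)-\delta K$. The sum lies in $[0,K]$, so a deviation changes its expectation by at most $\Delta K$. ∎

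The next result covers every equilibrium, including those supported by threats.

**Proposition 3.** *Assume that one of the following holds:*

*(a) all agents are static;*

*(b) $\theta_k^i=(\omega_k,w_k^i)$, where the processes $\omega,w^1,\dots,w^N$ are independent.*

*Then every $\eta$-equilibrium of $\Gamma_L$ has welfare loss at most*
$$K\Big(L+\tfrac12\sqrt N+N(\Delta+\delta+\eta)\Big).$$

*Proof.* Fix a feasible policy with expected welfare $W^\circ$, and let $p$ be the equilibrium price path. We construct plans $\hat a^i$ such that
$$\sum_i\mathbb EJ^i(\hat a^i)=W^\circ,\qquad \mathbb E\Big(\sum_i\hat a_k^i-D_k\Big)_+\le\tfrac12\sqrt N,\tag{3}$$
$$U^i\ge\mathbb E\Big[J^i(\hat a^i)-\sum_kp_k\hat a_k^i\Big]-(\Delta+\delta+\eta)K.\tag{4}$$

In case (a), let $\hat a$ be the allocation of the policy, so (3) holds. By deviating to truthful bidding, agent $i$ earns at least $\mathbb E\sum_ku_k^i(p_k)-(\Delta+\delta)K$. This gives (4).

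In case (b), we use the sampling argument of [21]. Agent $i$ privately draws independent copies of the processes $w^j$, $j\ne i$. He runs the policy on $\omega$, $w^i$ and these copies, and calls his own component $\hat a^i$. Then $(\hat a^i,\theta^i)$ has the same law as under the policy. Given $\omega$, the variables $\hat a_k^i$ are independent across agents, and their means sum to at most $D_k$. Their sum has conditional variance at most $N/4$, which gives (3).

Agent $i$ can compute $\hat a_k^i$ in period $k$ and submit it as a flat bid. He receives this amount, except that he may receive zero when the price is $1$. By Assumption 1, he earns at least $J^i(\hat a^i)$ minus the cost of $\hat a^i$ at the prices that follow his deviation. Replacing those prices by $p$ changes the expected cost by at most $\Delta K$. This gives (4).

By (M3), the revenue is at least $\sum_kp_k(D_k-L)$. Welfare equals revenue plus total utility. Summing (4) over $i$, using (3), and letting $W^\circ\to W^*$ completes the proof. ∎

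**Corollary 1.** *Let $\alpha=(K/N^2)^{1/4}$ be sufficiently small, and take $L=\lceil\alpha N\rceil$ and $M=4\lceil1/\alpha\rceil$. Then $\Delta+\delta=O(\alpha\log\log(1/\alpha))$. Under (a) or (b), every $\eta$-equilibrium has welfare loss at most $\big(\eta+O(\alpha\log\log(1/\alpha))\big)NK$.*

Indeed, $\bar s=O(\alpha^{-2})$, so $r=O(\log\log(1/\alpha))$ and $\Delta\le17r\alpha$. Also, $L\ge\sqrt N\ge1/\alpha\ge24r$.

## IV. The Long-Horizon Case

In this section the mechanism is arbitrary, subject only to Definition 1. Both converses use static agents, so they also apply to any class of dynamic agents that contains the static ones.

### A. Problem Setup

Draw $\mu$ uniformly from $[0,1]$, and then draw $m$ independent bits $\beta^1,\dots,\beta^m$ with mean $\mu$. Define
$$c=\sum_i\beta^i,\qquad \xi^i=\beta^i-\frac{1+c-\beta^i}{m+1},\qquad \Xi=\frac{2c-m}{m+1}.\tag{5}$$
The variable $\xi^i$ is the part of bit $i$ that the other bits do not predict. The following facts are a version of the fingerprinting lemma [14], [16].

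**Proposition 4.** *The count $c$ is uniform on $\{0,\dots,m\}$, and*
$$\mathbb E[\xi^i\mid\beta^{-i}]=0,\qquad|\xi^i|\le1,\qquad\mathbb E(\xi^i)^2\le\tfrac14,\qquad\sum_i\xi^i=\Xi .$$
*Moreover, $\mathbb E(2c-m)_+\ge m/4$, $\ \mathbb E\,\Xi^2\le1/3$, and $\mathbb E[\Xi\,c/m]\ge1/6$.*

*Proof.* A bit vector with $c$ ones has probability $\int_0^1\mu^c(1-\mu)^{m-c}d\mu=c!(m-c)!/(m+1)!$. Hence $c$ is uniform, and $\Pr(\beta^i=1\mid\beta^{-i})=(1+\sum_{j\ne i}\beta^j)/(m+1)$. This gives the displayed claims. The variable $2c-m$ is symmetric, with mean absolute value $(m+1)/2$ for odd $m$ and $m(m+2)/(2m+2)$ for even $m$. The last two bounds follow from $\operatorname{Var}c=m(m+2)/12$. ∎

### B. Dominant Strategies

We first show that dominance forces the price path to conceal an agent's inexpensive deviations. We then show that market clearing limits how well it can do so.

**Proposition 5.** *Let $K\ge2$ and $D_k=D$, where $D$ and $L\ge1$ are integers with $4L\le\min\{D,N-D\}$. Put $T=\lfloor K/2\rfloor$. Give every agent the valuation $a/2$ in periods $k\le T$ and the valuation $a$ afterwards. If every agent has an $\epsilon$-dominant strategy in a mechanism with slack $L$, then*
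$$\epsilon+\delta\ge\frac1{16000}\min\Big\{1,\frac{\sqrt K}{L}\Big\}.$$
*If the mechanism is deterministic, then $\epsilon+\delta\ge1/4$.*

*Proof.* Call $\mathbf 1[p<1/2]$ the *low* bid and $\mathbf 1[p\le1/2]$ the *high* bid. A *simple* strategy chooses one of these in each period $k\le T$, as a function of past prices. Let $y_k=\mathbf 1[p_k>1/2]$. When all bids are low or high, (M1)–(M3) imply
$$y_k=1\ \text{ if more than }D\text{ bids are high},\qquad y_k=0\ \text{ if fewer than }D-L\text{ are high}.\tag{6}$$

*Step 1: dominance implies concealment.* Fix an agent $i$ with an $\epsilon$-dominant strategy $\sigma^*$, simple strategies for the others, and a set $E$ of price paths $(p_1,\dots,p_T)$. After period $T$, let the others submit the zero bid if $E$ occurred, and the flat bid $1$ otherwise.

Since $N-1>D$, the price is at least $1/2$ in the first $T$ periods. For the same reason, it equals $1$ afterwards if $E$ did not occur. So $\sigma^*$ earns at most $(K-T)\Pr_{\sigma^*}(E)$.

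Suppose instead that agent $i$ uses a simple strategy $\sigma$, followed by the flat bid $1$. In the first $T$ periods he is served only at prices at most $1/2+\delta$, so he loses at most $\delta T$. On $E$, the later load is at most $1<D-L$, so he receives one unit at price zero in each later period. Dominance gives
$$(K-T)\big(\Pr\nolimits_\sigma(E)-\Pr\nolimits_{\sigma^*}(E)\big)\le\epsilon K+\delta T .$$
The set $E$ was arbitrary, so the two laws of $(p_1,\dots,p_T)$ are within total variation $2\epsilon+\delta$. By the triangle inequality, any two simple strategies of agent $i$ induce laws within
$$\tau=4\epsilon+2\delta$$
of each other, against any simple opponents.

If the mechanism is deterministic, change the first-period bids from low to high one at a time. By (6), some change flips $y_1$. Hence $\tau\ge1$, which proves the last claim.

*Step 2: clearing limits concealment.* This step adapts the interactive argument of [16]. We may assume $\tau\le1/200$, since otherwise the bound holds.

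Choose $8L$ agents as *senders*. Let $D-4L$ other agents always bid high, and let the remaining agents always bid low. In each period $k\le T$, draw fresh bits for the senders as in Section IV-A. An active sender bids high exactly when his bit is $1$. His score $S^i$, initially zero, changes by $y_k\xi_k^i$, where (5) is computed among the currently active senders. Once $|S^i|\ge7\sqrt T$, he retires: his score is frozen, and he bids low from then on. Thus $|S^i|\le8\sqrt T$ always.

For each realization of the bits, these are simple strategies. Let $P$ be the joint law of bits and prices. Let $Q_i$ be the law when sender $i$ always bids low, while scores and retirements are computed by the same formulas. By Step 1, $P$ and $Q_i$ are within total variation $\tau$.

Under $Q_i$, the variable $y_k$ is independent of $\beta_k^i$ given the past and the other active bits. So $S^i$ is a martingale with variance at most $T/4$. It follows that
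$$\mathbb E_PS_T^i\le16\sqrt T\,\tau .\tag{7}$$
Kolmogorov's inequality also gives $P(i\text{ retires})\le1/196+\tau$. By Markov's inequality, the probability $q$ that more than $2L$ senders retire is at most $4(1/196+1/200)<0.041$.

Now work under $P$, and condition on a past with $m\ge6L$ active senders. By (6), $y_k=1$ if $c>4L$, and $y_k=0$ if $c<3L$. Since $m/2\in[3L,4L]$, the variable $y_k$ can differ from $\mathbf 1[2c>m]$ only when $c\in[3L,4L]$. This event has probability at most $1/3$, and on it $|2c-m|\le2L\le m/3$. The conditional expected increase of the total score is therefore
$$\mathbb E[y_k\Xi_k]\ge\frac{m/4-m/9}{m+1}\ge\frac19 .$$
After any other past, it is at least $-1$. Hence
$$\sum_i\mathbb E_PS_T^i\ge T\Big(\frac{1-q}9-q\Big)\ge\frac T{16}.$$
Combining this with (7) and $T\ge K/3$ gives $\tau\ge\sqrt T/(2048L)\ge\sqrt K/(4000L)$. Since $\tau\le4(\epsilon+\delta)$, the result follows. ∎

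**Remark 3.** With $\delta$ of order $\min\{1,\sqrt K/L\}$, Proposition 2 matches this bound up to the factor $r=O(\log\log N)$. The deterministic case reflects the phenomenon identified by Green [5].

### C. Tacit Collusion

The opponents in Proposition 5 need not act in their own interest. We now show that at nearly the same horizon, the market fails in approximate equilibrium.

**Proposition 6.** *Let $C=10^6$. Suppose that $N$ is even, $D_k=N/2$, $\delta\le1/500$, and*
$$\frac CN\le\eta\le1,\qquad K\ge\frac{C\,N^2\ln N}{\eta^2}.$$
*There is an economy of static agents, depending only on $N$ and $K$, in which every mechanism with slack $L<N/4$ has an $\eta$-equilibrium with welfare loss at least $NK/6000$.*

*Proof.* Put
$$n=\frac N2,\quad T=\Big\lfloor\frac K9\Big\rfloor,\quad R=\frac{K-T}4,\quad\gamma=\frac\eta2,\quad B=1+\sqrt{2T\ln(N/\gamma)} .$$
The hypotheses give $T\ge K/10$, $R\ge2T$, and $B\le3\sqrt{T\ln N}$. Hence
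$$NB/\gamma\le T/24,\qquad n\gamma\ge2^{14}.\tag{8}$$

*Step 1: the economy.* There are $n$ *senders* and $n$ *responders*. In each period $k\le T$, fresh bits $\beta_k^1,\dots,\beta_k^n$ are drawn as in Section IV-A. Sender $i$ observes $\beta_k^i$ and has valuation $\beta_k^ia$. Each responder has valuation $a-a^2/2$. All agents learn the bits of period $k$ at the start of period $k+1$.

After period $T$, every agent has valuation $\min\{a,1/4\}$. In addition, sender $i$ initially observes an independent uniform random number $\rho^i$. It does not affect payoffs, and it is disclosed to all agents at the start of period $T+1$.

Define the score of sender $i$ by
$$S_k^i=\sum_{t\le k}p_t\,\xi_t^i,$$
using (5) with $m=n$. Every agent can compute $S_k^i$ at the start of period $k+1$.

*Step 2: an auxiliary game.* Consider the first $T$ periods of the given mechanism, with two changes.

- Each sender also chooses an integer *level* $\ell\in\{0,\dots,\lfloor1/\gamma\rfloor+1\}$ and pays a fictitious fee $\gamma T\ell$. Once his score exceeds $\ell B$, he must submit the zero bid in all remaining periods.
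- Independently with probability $\gamma$, each responder's chosen strategy is replaced by the *script*, which always bids $b(p)=1-p$.

This game is finite, so it has a mixed Nash equilibrium. Fix one. A sender can earn zero at level zero, and can never earn more than $T$ before fees. Hence all levels used in equilibrium satisfy $\ell\le1/\gamma$.

We now define a profile in the actual market, where no fees are paid. During the first $T$ periods, sender $i$ uses $\rho^i$ to draw a level $\ell_i$ and a pure strategy from his auxiliary equilibrium strategy. Each responder privately chooses the script with probability $\gamma$, and his auxiliary equilibrium strategy otherwise.

At the start of period $T+1$, the agents conduct a review, as in Radner [17]. The review *fails* if $S_k^i>(\ell_i+1)B$ for some sender $i$ and some $k\le T$. If it fails, everyone submits the flat bid $1$ in all later periods. Otherwise everyone submits the flat bid $1/4$.

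*Step 3: the profile is an $\eta$-equilibrium.* Once sender $i$ is required to bid zero, $p_k$ is independent of $\beta_k^i$ given the past and $\beta_k^{-i}$. His later score increments therefore form a martingale $X_k^i$, with increments bounded by $1$, and
$$S_k^i\le\ell_iB+1+X_k^i\qquad(k\le T).\tag{9}$$
By the maximal form of Azuma's inequality,
$$\Pr\Big(\max_kX_k^i\ge B-1\Big)\le e^{-(B-1)^2/(2T)}=\gamma/N .$$
So the review fails with probability at most $\gamma$.

After a successful review, the load is at most $N/4<D_k-L$. The price is then zero, and each agent earns $R$, which is the most any strategy can earn after period $T$. After a failed review, the price is $1$ whatever a single agent does, and his later utility lies in $[-K,0]$. Under the profile, each agent's expected utility after period $T$ is thus at least $R-\tfrac54\gamma K$.

A responder's utility in the first $T$ periods lies in $[-T/2,T/2]$, and he plays a best response for those periods with probability at least $1-\gamma$. His gain from any deviation is at most $\gamma T+\tfrac54\gamma K\le\eta K$.

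For a sender, condition on $\rho^i$, which prescribes a level $\ell$ and a strategy $\sigma$. Let $U_T$ denote expected utility in the first $T$ periods, before fees. It suffices to consider a pure deviation $\sigma'$. Let $\sigma''$ follow $\sigma'$ until the score exceeds $(\ell+1)B$, and bid zero afterwards. The pair $(\ell+1,\sigma'')$ is available in the auxiliary game, so
$$U_T(\sigma'')\le U_T(\sigma)+\gamma T .\tag{10}$$

Couple the plays of $\sigma'$ and $\sigma''$. If the score never exceeds $(\ell+1)B$, they earn the same amount in the first $T$ periods, and $\sigma'$ earns at most $R$ later. If it does, the review fails and $\sigma'$ earns at most $T$ in total, while $\sigma''$ earns at least $-T$ in the first $T$ periods. Since $R\ge2T$, the total expected utility of $\sigma'$ is at most $U_T(\sigma'')+R$. By (10), the sender also gains at most $\gamma T+\tfrac54\gamma K\le\eta K$.

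*Step 4: the price does not track scarcity.* From here on, sums over $k$ run from $1$ to $T$. By Proposition 4, (8) and (9),
$$\sum_k\mathbb E[p_k\Xi_k]=\sum_i\mathbb ES_T^i\le n\Big(\frac B\gamma+1\Big)\le\frac T{24}.$$
The competitive price is $p_k^*=c_k/n$, and Proposition 4 gives $\sum_k\mathbb E[p_k^*\Xi_k]\ge T/6$. Thus $\sum_k\mathbb E[(p_k^*-p_k)\Xi_k]\ge T/8$. Since $\mathbb E\,\Xi_k^2\le1/3$, the Cauchy–Schwarz inequality yields
$$\sum_k\mathbb E(p_k-p_k^*)^2\ge\frac{3T}{64}.\tag{11}$$

*Step 5: responders follow the announced price.* We use a bound on average influence, as in [18], with the scripts playing the role of commitment types [19]. Let $u(q)=(1-q)^2/2$, so that
$$a-\tfrac12a^2-qa=u(q)-\tfrac12(a-1+q)^2 .\tag{12}$$
For a random price path $q$, define
$$\Lambda(q)=\tfrac12\,\mathbb E\sum_k\sum_{\text{responders }j}(a_k^j-1+q_k)^2 .$$
Let $F=\sum_ku(p_k)\in[0,T/2]$, and let $z_j$ indicate that responder $j$ uses the script. By (M1) and (12), the script earns at least $\mathbb E[F\mid z_j=1]-\delta^2T/2$ in the first $T$ periods. Responder $j$ mixes the script with a best response, so he earns at least this much. The $z_j$ are independent, and therefore
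$$\sum_j\big(\mathbb EF-\mathbb E[F\mid z_j=1]\big)=-\frac1\gamma\,\mathbb E\Big[F\sum_j(z_j-\gamma)\Big]\le\frac T2\sqrt{\frac n\gamma}\le\frac{nT}{256},$$
where the last step uses (8). By (12), $\Lambda(p)$ equals $n\,\mathbb EF$ minus the responders' total expected utility in these periods. Hence
$$\Lambda(p)\le nT\Big(\frac1{256}+\frac{\delta^2}2\Big).\tag{13}$$

*Step 6: welfare.* Sum the inequality $(p-p^*)^2\le2(a-1+p)^2+2(a-1+p^*)^2$ over responders and periods. With (11), this gives
$$\Lambda(p)+\Lambda(p^*)\ge\frac{3nT}{256}.\tag{14}$$

In period $k\le T$, consider giving one unit to each sender with bit $1$, and $1-p_k^*$ units to each responder. This uses exactly the capacity $n$ and yields welfare
$$\bar W_k=c_k(1-p_k^*)+n\,u(p_k^*)+n\,p_k^* .$$
Rounding down to the grid loses at most $n\delta$.

On the other hand, (12) and (M2) show that the expected welfare of our profile in the first $T$ periods is at most $\sum_k\mathbb E\bar W_k-\Lambda(p^*)$. After period $T$, the profile cannot exceed the optimum of $N/4$ per period. By (13) and (14), its welfare loss is at least
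$$\Lambda(p^*)-n\delta T\ge nT\Big(\frac2{256}-\frac{\delta^2}2-\delta\Big)\ge\frac{nT}{256}\ge\frac{NK}{6000}.\qquad∎$$

**Remark 4.** The proof never needs to know which deviations the mechanism conceals. Any profitable concealment is already used in the auxiliary equilibrium. Condition (M3) is used only to ensure a zero price when every agent submits the flat bid $1/4$. The equilibrium is approximate and ex ante, and we do not claim that the punishment is sequentially rational.

**Corollary 2.** *Let $N\to\infty$ through even integers, with $D_k=N/2$.*

*(i) Mechanisms with $L=o(N)$ and $\delta=o(1)$ under which every static agent has an $o(1)$-dominant strategy exist if and only if $K=o(N^2)$.*

*(ii) If $K=o(N^2)$, these mechanisms can be chosen so that every $o(1)$-equilibrium has welfare loss $o(NK)$ in both environments of Proposition 3.*

*(iii) If $K/(N^2\ln N)\to\infty$, every sequence of mechanisms with $L<N/4$ and $\delta\le1/500$ has $o(1)$-equilibria with welfare loss $\Omega(NK)$ in the economies of Proposition 6.*

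Parts (i) and (ii) follow from Corollary 1 and Propositions 2 and 5. For (iii), apply Proposition 6 with $\eta=\max\{C/N,\,(CN^2\ln N/K)^{1/2}\}$.

## V. Conclusion

We studied uniform-price markets that clear in every period and have finite message sets. Randomized clearing makes price taking nearly optimal over horizons much shorter than $N^2$. Under the stated assumptions on the agents, it also makes every equilibrium nearly efficient. No mechanism in this class preserves approximate dominance beyond that horizon, and every one with a fine price grid admits inefficient approximate equilibria once the horizon is much longer than $N^2\log N$. It remains open whether the logarithmic gap can be closed, and whether the collusive profile can be replaced by an exact sequential equilibrium.
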